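# Testing Juntas with a Birthday Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blais proved that $O(k/\epsilon + k\log k)$ queries suffice to tell $k$-juntas from functions that are $\epsilon$-far from all of them. His tester has one-sided error and works for all finite product domains, finite ranges, and product distributions. We give a short, self-contained proof of this theorem in the same generality.

The earlier proofs go through a structural lemma on random partitions, established either by a concentration argument for low-order influences or by an extremal theorem on intersecting families. Our proof needs no such lemma. We run the tester beside an imaginary process that collects coordinates without seeing the partition. A single identity shows that one of the two keeps making progress, and the birthday bound finishes the argument.

**Keywords:** property testing, juntas, spectral sample

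## 1. INTRODUCTION

A function of many variables is far easier to describe and to learn if only a few of the variables matter. When at most $k$ of them do, the function is a *$k$-junta*. The junta testing problem asks how many evaluations of an unknown function are needed to decide whether it is a $k$-junta or differs from every $k$-junta on an $\epsilon$ fraction of the inputs.

The standard tester is easy to describe. It splits the variables into random parts, searches for parts that affect the function, and rejects when it has found $k+1$ of them. The hard step has been to prove that it rejects functions that are far from juntas. A part may hold many influential variables, and the parts that the tester selects depend on the partition. This article gives an analysis that avoids both difficulties.

### 1.1 Previous work

Fischer, Kindler, Ron, Safra, and Samorodnitsky [12] used random partitions to test $k$-juntas with $\tilde O(k^2)/\epsilon$ queries. Blais reduced the bound to $\tilde O(k^{3/2})/\epsilon$ [3] and then to $O(k/\epsilon+k\log k)$ [4]. Chockler and Gutfreund [9] proved a lower bound of $\Omega(k)$. Sağlam [15] raised it to $\Omega(k\log k)$, so the bound of [4] is optimal for constant $\epsilon$.

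The proof in [4] rests on a *partition lemma*: if a function is far from $k$-juntas, then for most partitions it is far from being determined by any $k$ parts. To prove it, Blais splits the Efron–Stein weight of the function by degree and by low-order influence. He bounds the three resulting pieces separately, one of them by Hoeffding's inequality.

The simplest earlier proof that we know is due to Blais, Weinstein, and Yoshida [6, §2], who present it for boolean functions. They derive the partition lemma from subadditivity of influence, a case distinction, a union bound over all choices of $k$ parts, and a theorem of Dinur and Safra [10] and Friedgut [13]. That theorem says that a $t$-intersecting family has $p$-biased measure at most $p^t$ when $p<1/(t+1)$. The derivation is short, but it uses this extremal theorem as a black box.

Bshouty's tester [8] handles boolean functions under arbitrary distributions. It has two-sided error and makes $O((k/\epsilon)\log(k/\epsilon))$ queries, so it does not yield the theorem of [4].

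### 1.2 Our results

We give a new proof of the main theorem of [4].

**THEOREM 1.1 (Blais).** *For every finite product domain, finite range, and product distribution on the domain, $k$-juntas can be $\epsilon$-tested with one-sided error using $O(k/\epsilon+k\log k)$ queries.*

The algorithm is that of [4], run with fewer parts. Our contribution is the soundness analysis in Section 4. It uses no partition lemma, extremal set theory, concentration inequality, or union bound over choices of parts. Its only inputs are two standard facts about influence, each proved in a few lines in Appendix A. No result is quoted without proof.

The partition lemma has other uses, for instance in tolerant testing [5]. Although we do not need it, Appendix A.3 shows that the same idea proves it with $O(k^2)$ parts, as in [6].

### 1.3 Our techniques

Every function $f$ has an associated random set $T$ of coordinates, its *spectral sample*. The chance that resampling the coordinates outside a set $J$ changes $f$ equals the chance that $T\not\subseteq J$. The quantum tester of Atıcı and Servedio [1] draws such sets and counts the coordinates that appear in them. Bao, Gao, and Yao [2] have recently developed this approach further.

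Our tester never draws a spectral sample, but its analysis does. We run a slowed-down version of the Atıcı–Servedio process, collecting at most one coordinate per round, independently of the tester. We then add up two counts: the parts found by the tester, and the collected coordinates that lie in those parts. While both counts are at most $k$, their sum grows by at least $\epsilon$ per round in expectation. By the birthday bound, the second count is unlikely ever to exceed the first. So the first count is likely to pass $k$ within $O(k/\epsilon)$ rounds.

## 2. PRELIMINARIES

Fix a function $f:\mathcal X\to\mathcal Y$, where $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ and $\mathcal Y$ are finite, and a product distribution $\Omega$ on $\mathcal X$. Let $k\ge1$ and $0<\epsilon\le1$. For $J\subseteq[n]$, write $\bar J=[n]\setminus J$, and let $x_Jy_{\bar J}$ be the input that agrees with $x$ on $J$ and with $y$ elsewhere. A *random partition* into $s$ parts $I_1,\dots,I_s$ places each coordinate in an independent, uniformly chosen part. Parts may be empty.

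### 2.1 Juntas

**DEFINITION 2.1 (Juntas and testers).** A coordinate is *relevant* if $f$ takes different values on two inputs that differ only in that coordinate. A *$k$-junta* is a function with at most $k$ relevant coordinates. The function $f$ is *$\epsilon$-far* from $k$-juntas if $\Pr_{x\sim\Omega}[f(x)\ne g(x)]\ge\epsilon$ for all $k$-juntas $g$. An *$\epsilon$-tester with one-sided error* accepts each $k$-junta with probability $1$ and each $\epsilon$-far function with probability at most $1/3$.

In [4], the two inputs that witness relevance must lie in the support of $\Omega$. All our queries lie in the support, so the proof works under either convention.

**DEFINITION 2.2 (Influence).** For independent $x,y\sim\Omega$ and $J\subseteq[n]$, let
$$\mathrm{Inf}_f(\bar J)=\Pr[f(x)\ne f(x_Jy_{\bar J})].$$

**PROPOSITION 2.3.** *If $f$ is $\epsilon$-far from $k$-juntas and $|K|\le k$, then $\mathrm{Inf}_f(\bar K)\ge\epsilon$.*

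The proof is in Appendix A.1.

### 2.2 The spectral sample

**PROPOSITION 2.4.** *There is a random set $T\subseteq[n]$, whose distribution depends only on $f$ and $\Omega$, such that for all $J\subseteq[n]$,*
$$\Pr[T\not\subseteq J]=\mathrm{Inf}_f(\bar J).$$

We call $T$ the *spectral sample* of $f$. The proposition is the usual Efron–Stein formula for influence [11; 4, Proposition 2.9] in probabilistic language; see also [14]. Appendix A.2 proves it from scratch.

## 3. MAIN RESULT

### 3.1 The algorithm

The tester keeps the union $J$ of the parts it has found and their number $\ell$.

> **JuntaTest**$(f,k,\epsilon)$
>
> Parameters: $r=\lceil 12(k+1)/\epsilon\rceil$ and $s=3r^2$.
>
> 1. Draw a random partition $I_1,\dots,I_s$. Set $J\leftarrow\emptyset$ and $\ell\leftarrow0$.
> 2. Repeat $r$ times: draw independent $x,y\sim\Omega$, and if $f(x)\ne f(x_Jy_{\bar J})$, do the following.
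>    - By binary search, find a new part $I_j$ holding a relevant coordinate.
>    - Set $J\leftarrow J\cup I_j$ and $\ell\leftarrow\ell+1$.
>    - If $\ell>k$, stop and **reject**.
> 3. **Accept.**

*Figure 1: The tester of [4], with a smaller value of $s$.*

The binary search, which goes back to Blum, Hellerstein, and Littlestone [7], works as follows. For $0\le j\le s$, let $z^j$ agree with $y$ on $(I_1\cup\dots\cup I_j)\setminus J$ and with $x$ elsewhere. Then $f(z^0)\ne f(z^s)$. Repeatedly halve the interval of indices, keeping a half whose endpoints have different values. After at most $\lceil\log_2s\rceil$ queries we have an index $j$ with $f(z^{j-1})\ne f(z^j)$.

These two inputs differ only on $I_j\setminus J$, so $I_j$ is a new part. Changing one input into the other a coordinate at a time shows that $I_j$ holds a relevant coordinate.

### 3.2 Main lemma

**LEMMA 3.1.** *Let $f$ be $\epsilon$-far from $k$-juntas. When run with $r$ rounds and $s$ parts, JuntaTest accepts $f$ with probability at most*
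$$\frac{2(k+1)}{\epsilon r}+\frac{r^2}{2s}.$$

We prove the lemma in Section 4, after deducing the theorem from it.

### 3.3 Proof of Theorem 1.1

PROOF. The number of queries is at most
$$2r+(k+1)\lceil\log_2 s\rceil=O\big(k/\epsilon+k\log(2k/\epsilon)\big).$$
This is $O(k/\epsilon+k\log k)$ because $\log(2/\epsilon)=O(1/\epsilon)$.

The tester rejects only after finding $k+1$ disjoint parts that each hold a relevant coordinate, so it never rejects a $k$-junta. By Lemma 3.1 and the choice of $r$ and $s$, it accepts an $\epsilon$-far function with probability at most $1/6+1/6=1/3$. ∎

## 4. PROOF OF THE MAIN LEMMA

### 4.1 Overview of the proof

A set fails to lie inside $A\cap J$ in exactly one of two ways: it is not inside $J$, or it is inside $J$ but not inside $A$. Hence, for all fixed $A,J\subseteq[n]$ with $|A\cap J|\le k$, Propositions 2.4 and 2.3 give
$$\Pr[T\not\subseteq J]+\Pr[T\subseteq J,\ T\not\subseteq A]\;=\;\Pr[T\not\subseteq A\cap J]\;\ge\;\epsilon. \tag{1}$$
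The first term is the probability that the tester finds a new part. We now define an auxiliary set $A$ whose growth inside $J$ accounts for the second term.

### 4.2 The shadow set

Let $T_1,\dots,T_r$ be copies of $T$, independent of each other and of all the tester's random choices. Put $A_0=\emptyset$ and
$$A_t=\begin{cases}A_{t-1}\cup\{\min(T_t\setminus A_{t-1})\}&\text{if }T_t\not\subseteq A_{t-1},\\ A_{t-1}&\text{otherwise.}\end{cases}$$
We call $A_t$ the *shadow set* after round $t$.

Say that a *collision* occurs if two elements of $A_r$ lie in the same part. The set $A_r$ has at most $r$ elements and is independent of the partition, so
$$\Pr[\text{collision}]\le\binom r2\frac1s\le\frac{r^2}{2s}. \tag{2}$$

### 4.3 Proof of Lemma 3.1

PROOF. Let $J_t$ and $\ell_t$ be the values of $J$ and $\ell$ after $t$ rounds, held fixed once the tester has rejected. Define
$$\Phi_t=\ell_t+\min\{|A_t\cap J_t|,\ k+1\}.$$
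Each of the two summands starts at $0$, never decreases, and never exceeds $k+1$. Call round $t$ *active* if $\ell_{t-1}\le k$ and $|A_{t-1}\cap J_{t-1}|\le k$.

Condition on the partition and on all inputs and spectral samples drawn before round $t$. This fixes $A=A_{t-1}$ and $J=J_{t-1}$, and it determines whether round $t$ is active. Suppose that it is.

- The first summand increases with probability $\mathrm{Inf}_f(\bar J)=\Pr[T\not\subseteq J]$.
- The second summand increases whenever $T_t\subseteq J$ and $T_t\not\subseteq A$, since the shadow set then gains an element of $J$.

By (1), the conditional expectation of $\Phi_t-\Phi_{t-1}$ is at least $\epsilon$. In a round that is not active, it is at least $0$. Removing the conditioning and summing over $t$, we get
$$2(k+1)\;\ge\;\mathbf E[\Phi_r]\;\ge\;\epsilon\sum_{t=1}^r\Pr[\text{round }t\text{ is active}]\;\ge\;\epsilon r\cdot\Pr[\text{all rounds are active}]. \tag{3}$$

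Now suppose that the tester accepts and there is no collision. Each of the $\ell_t$ parts that make up $J_t$ then holds at most one element of $A_t$. So $|A_t\cap J_t|\le\ell_t\le k$ for every $t$, and all rounds are active. By (3) and (2),
$$\Pr[\text{accept}]\le\Pr[\text{all rounds are active}]+\Pr[\text{collision}]\le\frac{2(k+1)}{\epsilon r}+\frac{r^2}{2s}.\qquad∎$$

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Proposition 2.3

This averaging argument is known; see, for example, [16, Lemma 6].

PROOF. For each fixed $y$, the function $x\mapsto f(x_Ky_{\bar K})$ is a $k$-junta, so $\Pr_x[f(x)\ne f(x_Ky_{\bar K})]\ge\epsilon$. Average over $y\sim\Omega$. ∎

### A.2 Proof of Proposition 2.4

We use the standard construction of the Efron–Stein projections.

PROOF. Consider real functions on the support of $\Omega$, with inner product $\langle g,h\rangle=\mathbf E[g(x)h(x)]$. Let $E_i$ be the operator that averages over coordinate $i$. Since $\Omega$ is a product distribution, the $E_i$ are commuting orthogonal projections. Hence, for each $S\subseteq[n]$,
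$$P_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i$$
is an orthogonal projection too. Expanding $\mathrm{Id}=\prod_{i\in J}\big((\mathrm{Id}-E_i)+E_i\big)$ shows that $\sum_{S\subseteq J}P_S=\prod_{i\notin J}E_i$.

For $v\in\mathcal Y$, let $g_v$ be the indicator of the event $f(x)=v$. Put $p(S)=\sum_v\langle g_v,P_Sg_v\rangle=\sum_v\|P_Sg_v\|^2\ge0$. Then
$$\sum_{S\subseteq J}p(S)=\sum_v\mathbf E_{x,y}\big[g_v(x)\,g_v(x_Jy_{\bar J})\big]=\Pr[f(x)=f(x_Jy_{\bar J})]=1-\mathrm{Inf}_f(\bar J).$$
Taking $J=[n]$ shows that $p$ is a probability distribution. Let $T$ have distribution $p$. ∎

### A.3 The partition lemma

This subsection is not used in the proof of Theorem 1.1. It recovers the structural lemma of [4, 6] from (1).

**PROPOSITION A.1.** *Let $f$ be $\epsilon$-far from $k$-juntas. Call a partition bad if some union $J$ of at most $k$ of its parts has $\mathrm{Inf}_f(\bar J)<\epsilon/2$. A random partition into $s$ parts is bad with probability at most $2k(2k+1)/s$.*

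PROOF. Build a set $A$ from $\emptyset$ in $2k+1$ steps, independently of the partition. In each step, draw $T$ conditioned on $T\not\subseteq A$ and add $\min(T\setminus A)$ to $A$. Skip the step if $\Pr[T\not\subseteq A]=0$.

Fix a bad partition and a union $J$ that witnesses this. As long as $|A\cap J|\le k$, equation (1) gives
$$\Pr[T\subseteq J,\ T\not\subseteq A]>\epsilon/2>\Pr[T\not\subseteq J],$$
so the next step adds an element of $J$ with conditional probability at least $1/2$. By comparison with $2k+1$ fair coins, the final set satisfies $|A\cap J|\ge k+1$ with probability at least $1/2$. In that event, two elements of $A$ share a part. Averaging over the partition gives
$$\tfrac12\Pr[\text{bad}]\le\Pr[\text{two elements of }A\text{ share a part}]\le\binom{2k+1}{2}\frac1s=\frac{k(2k+1)}{s}.\qquad∎$$
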